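# Combining Symmetry and Chordal Sparsity at the Price of a Logarithm and a Factor 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite and polynomial optimization problems that are invariant under a group of permutations of the variables. Suppose that the sparsity graph has $n$ vertices, $m$ vertex orbits and treewidth at most $w$. We prove that it has a chordal extension whose cliques have at most $3(w+1)/2$ vertices and whose maximal cliques lie in at most $C(w)\,m\log(2n/m)$ orbits. The extension itself need not be invariant, and the constant $C(w)$ is not explicit. One semidefinite block per orbit then describes the invariant sparse positive semidefinite cone exactly. For polynomial problems with explicit bounds on the variables, one clique per orbit gives a convergent moment-sums of squares hierarchy. For fixed $w\ge2$, the number of cliques is optimal in the worst case up to a constant factor. The factor $3/2$ cannot be lowered either: on powers of cycles, smaller cliques force linearly many orbits.

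## 1 Introduction

Symmetry and sparsity both make semidefinite relaxations smaller, but they interfere with each other. A chordal extension usually destroys the symmetry, and a symmetry-adapted basis usually mixes the variables. This article determines, up to a constant depending on the treewidth, how much of both savings can be kept when the group permutes the variables.

**Background.** The moment-sums of squares (SOS) hierarchy [Las01] bounds the minimum of a polynomial by semidefinite programs (SDPs). Invariance under a finite group makes these programs block diagonal [GP04, RTAL13]. If the interaction graph of the variables has treewidth $w$, one can work instead on the maximal cliques of a chordal extension [WKKM06, Las06]. These cliques have at most $w+1$ variables, but their number is typically of order $n$, however large the group is. Term sparsity applies the same idea to a graph on monomials [WML21].

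Two recent works combine the reductions. Klep, Magron, Metzlaff and Wang [KMMW25], whose paper is our starting point, pass to a symmetry-adapted basis and exploit term sparsity inside each block. Brosch and Schmucker [BS26] construct invariant chordal extensions and keep one clique per orbit. The first method treats the irreducible representations separately, and a ring of $n$ variables has a number of these proportional to $n$. The second can lose all sparsity, since a connected vertex-transitive chordal graph is complete [BS26, Cor. 2.2].

The closest precedent for our approach is due to Fawzi, Saunderson and Parrilo [FSP16]. They triangulate powers of a cycle so that all cliques can be translated into a set of logarithmic size. They obtain small semidefinite lifts of cyclic polytopes, in the spirit of the polygon lifts of [BN01]. We are not aware of such a result for general graphs and groups. The invariant decompositions used in isomorphism testing, as in [GNSW18], serve a different purpose and have much larger bags.

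**Contributions.** We do not ask the chordal extension to be invariant, only that its cliques lie in few orbits. Let the sparsity graph have $n$ vertices, $m$ vertex orbits and treewidth at most $w$.

1. Theorem 3.1 gives a chordal extension with clique number at most $3(w+1)/2$ and at most $C(w)\,m\log(2n/m)$ clique orbits. It follows from Theorem 3.2, which achieves a logarithmic orbit count with no loss at all in branchwidth.
2. Theorems 4.1 and 4.2 give an exact decomposition of invariant sparse positive semidefinite matrices and, for bounded variables, a convergent hierarchy. At each order, this hierarchy is at least as strong as the usual sparse hierarchy on the whole extension.
3. Theorems 5.1 to 5.3 show that the factor $3/2$ is needed for chordal extensions with few orbits. They also show that the count $m\log(n/m)$ is needed for convergence, and for arbitrary semidefinite lifts with bounded blocks.

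The main external tools are the titanic sets of Robertson and Seymour [RS91] and a theorem of DeVos and Mohar on vertex-transitive graphs [DM11]. Our proof gives no useful value of $C(w)$, and we make no claim about the time needed to find the extension.

**Structure of the article.** Section 2 collects the background, with proofs in Appendix A. Section 3 proves the main theorem, Section 4 applies it, and Section 5 contains the lower bounds. Section 6 lists open questions.

## 2 Preliminary Background on Sparse Decompositions

Throughout, $\mathcal G$ is a finite group and $\log=\log_2$.

### 2.1 Chordal Graphs and Sparse Sums of Squares

A **tree decomposition** of a graph $\Gamma$ assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. Turning every bag into a clique gives a chordal extension whose maximal cliques are among the bags. The **treewidth** is the least clique number of a chordal extension, minus one.

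Let $\mathbf g\subseteq\mathbb R[x]$ be a finite set of constraints and $K=\{X: g(X)\ge0\ \forall g\in\mathbf g\}$. For a set $I$ of variables, $\mathrm{QM}(I)$ is the quadratic module of $\mathbb R[x_I]$ generated by the constraints with all variables in $I$. Its truncation at degree $2r$ is $\mathrm{QM}_r(I)$.

**Theorem 2.1.** *Let $J_1,\dots,J_p$ be the maximal cliques of a chordal graph.*

1. *[AHMR88] A positive semidefinite matrix whose off-diagonal entries vanish outside the edges is a sum of positive semidefinite matrices supported on the $J_i$.*
2. *[Las06, GNS07] Suppose that the variables of each constraint lie in some $J_i$ and that every $\mathrm{QM}(J_i)$ is Archimedean. Then every $f\in\sum_i\mathbb R[x_{J_i}]$ that is strictly positive on $K$ lies in $\sum_i\mathrm{QM}(J_i)$.*

### 2.2 Branch Decompositions

A **hypergraph** $\mathcal H$ has a finite set $\mathcal E$ of hyperedges, each incident with a finite set of vertices. Distinct hyperedges may have the same vertices. For $A\subseteq\mathcal E$, the **boundary** $\partial A$ consists of the vertices incident with both $A$ and $\mathcal E\setminus A$. The function $\lambda(A)=|\partial A|$ is invariant under complementation and satisfies
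$$\lambda(X\cap Z)+\lambda(X\cup Z)\le\lambda(X)+\lambda(Z),\tag{2.1}$$
$$\lambda(X\setminus Z)+\lambda(Z\setminus X)\le\lambda(X)+\lambda(Z).\tag{2.2}$$

A **branch decomposition** is a tree with leaf set $\mathcal E$ and inner nodes of degree three. Each tree edge splits $\mathcal E$ into two **displayed** sets. The width is the largest value of $\lambda$ on a displayed set, and the **branchwidth** is the least possible width. If at least two hyperedges are marked, some tree edge has at least a third of the marks on each side.

The **bag** of an inner node with branches $Z_1,Z_2,Z_3$ is $\partial Z_1\cup\partial Z_2\cup\partial Z_3$. Each of its vertices lies in at least two of the three boundaries. Width at most $k$ therefore gives bags of size at most $3k/2$.

For a family $\mathcal A$ of disjoint nonempty sets, $\mathcal H/\mathcal A$ is obtained by replacing each $A\in\mathcal A$ with one hyperedge on the vertices $\partial A$. This preserves the boundaries of all sets that split no member of $\mathcal A$. We write $\mathcal H[A]=\mathcal H/\{\mathcal E\setminus A\}$. Decompositions of $\mathcal H/\mathcal A$ and of the $\mathcal H[A]$ can be glued along their new leaves. The result is a decomposition of $\mathcal H$ with no further bags and no larger width.

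**Definition 2.2.** A set $A\subseteq\mathcal E$ is **titanic** if every partition of $A$ into three possibly empty parts has a part $X$ with $\lambda(X)\ge\lambda(A)$. A subset $X\subseteq A$ is **heavy** in $A$ if $\lambda(X')\ge\lambda(A)$ whenever $X\subseteq X'\subseteq A$.

The next lemma is known, see [RS91, (8.3)] and [HO08].

**Lemma 2.3.** *Let $A$ be nonempty and titanic.*

1. *Of any three subsets that cover $A$, one is heavy.*
2. *If $A\cap Z$ is heavy, then $\lambda(Z\cup A)\le\lambda(Z)$. If $A\setminus Z$ is heavy, then $\lambda(Z\setminus A)\le\lambda(Z)$.*
3. *Every branch decomposition displays a set $Z$ with $A\cap Z$ and $A\setminus Z$ both heavy, unless some singleton of $A$ is heavy.*
4. *If $\mathcal H$ has branchwidth at most $k$ and $\lambda(A)\le k$, then $\mathcal H/\{A\}$ has branchwidth at most $k$.*

Part 4 can be applied to several disjoint titanic sets, one after another.

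### 2.3 Symmetric Graphs of Large Diameter

We use the following part of [DM11, Thm. 1.9].

**Theorem 2.4 (DeVos and Mohar).** *Let $\mathcal K$ be a finite connected vertex-transitive graph. Let $A$ be a ball of radius $R$ that contains at most half of the vertices, and let $\kappa$ be the number of vertices at distance $R+1$ from its center. Assume $R\ge\kappa$ and $\operatorname{diam}\mathcal K\ge31(\kappa+1)^2$.*

*Then the vertices split into cyclically arranged classes of equal size $s$, and every automorphism preserves this arrangement. Adjacent vertices lie in classes at cyclic distance at most $\tau$, where $s\tau\le\kappa/2$. Moreover, $A$ lies in a union of consecutive classes that has at most $\kappa^3/2+\kappa^2$ further vertices.*

For $z\in\mathbb Z_t$, let $|z|$ denote the cyclic distance to $0$.

**Corollary 2.5.** *For every $\beta$ there is $b$ with the following property. Let $\mathcal G$ act with at most $\beta$ orbits on a connected graph $\mathcal L$ with $|\mathcal L|\ge b$ vertices and diameter at least $|\mathcal L|/\beta$. Then there are $t$ with $|\mathcal L|/b\le t\le|\mathcal L|$, a map $\pi:\mathcal L\to\mathbb Z_t$ and $\gamma\in\mathcal G$ such that*

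1. *$\pi(\gamma e)=\pi(e)+2$ for all $e$;*
2. *$|\pi(e)-\pi(e')|\le b$ for adjacent $e,e'$;*
3. *$\operatorname{dist}(e,e')\le b\,(1+|\pi(e)-\pi(e')|)$ for all $e,e'$.*

By part 1, every fiber of $\pi$ has at least $t/2$ disjoint translates. It thus has at most $2b$ elements.

## 3 Chordal Extensions with Few Clique Orbits

### 3.1 Main Results

**Theorem 3.1.** *For every $w$ there is a constant $C(w)$ with the following property. Let $\Gamma$ be a graph with $n$ vertices and treewidth at most $w$, and let $\mathcal G\subseteq\operatorname{Aut}\Gamma$ have $m$ vertex orbits. Then $\Gamma$ has a chordal extension with clique number at most $\lfloor3(w+1)/2\rfloor$ in which every maximal clique is a $\mathcal G$-translate of one of $N$ maximal cliques $I_1,\dots,I_N$, where*
$$N\le C(w)\,m\log(2n/m).$$

Now let $\mathcal G$ act on the vertices and hyperedges of a hypergraph $\mathcal H$, preserving incidence. Put
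$$\Phi(\mathcal H)=\sum_{\Omega}\bigl(1+\log|\Omega|\bigr),$$
where $\Omega$ runs over the orbits of hyperedges. Then $\Phi\ge1+\log|\mathcal E|$.

Fix $k\ge1$. If $\mathcal H$ has branchwidth at most $k$, let $\operatorname{cost}(\mathcal H)$ be the least number of $\mathcal G$-orbits of vertex sets that contain all bags of some branch decomposition of width at most $k$.

**Theorem 3.2.** *There is $C=C(k)$ such that $\operatorname{cost}(\mathcal H)\le C\,(\Phi(\mathcal H)-2)$ for every hypergraph $\mathcal H$ with a group action, at least two hyperedges and branchwidth at most $k$.*

We first cut $\mathcal H$ along separations that preserve both the group action and the branchwidth. When none is left, we show that a large $\mathcal H$ is essentially a star or a ring. A ring is then decomposed by repeated halving.

### 3.2 Safe Tiles

In this subsection $\mathcal H$ has branchwidth at most $k$.

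A **tile** is a nonempty set $W\subseteq\mathcal E$ whose translates are pairwise equal or disjoint. Write $\mathcal GW$ for the family of its translates. The group $\mathcal G$ acts on $\mathcal H/\mathcal GW$, and the stabilizer of $W$ acts on $\mathcal H[W]$. We call $W$ **safe** if $|W|\ge2$, $|\mathcal E\setminus W|\ge2$, and both of these hypergraphs have branchwidth at most $k$.

**Lemma 3.3.** *If $W$ is a safe tile, then $\mathcal H_1=\mathcal H/\mathcal GW$ and $\mathcal H_2=\mathcal H[W]$ have at least two and fewer than $|\mathcal E|$ hyperedges. Moreover,*
$$\operatorname{cost}(\mathcal H)\le\operatorname{cost}(\mathcal H_1)+\operatorname{cost}(\mathcal H_2),\qquad \Phi(\mathcal H_1)+\Phi(\mathcal H_2)\le\Phi(\mathcal H)+2 .$$

*Proof.* The first claim is clear. For the cost, glue translates of one decomposition of $\mathcal H_2$ to a decomposition of $\mathcal H_1$.

Let $W$ have $q$ translates and meet $a\ge1$ orbits. For each such orbit $\Omega$, the set $\Omega\cap W$ is a single orbit of the stabilizer and has size $|\Omega|/q$. The new hyperedges contribute $1+\log q$ in $\mathcal H_1$ and $1$ in $\mathcal H_2$. Hence $\Phi(\mathcal H_1)+\Phi(\mathcal H_2)=\Phi(\mathcal H)+2-(a-1)\log q$. ∎

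**Lemma 3.4.** *For every $M$ there is $\theta(M)$ such that every tile $A$ with $\lambda(A)\le M$ and $|A|\ge\theta(M)$ contains a titanic tile with at least two elements.*

*Proof.* Put $\alpha_M=1$, $\alpha_{j-1}=\alpha_j^2/8$ and $\theta(M)=3/\alpha_0$. We measure subsets of $A$ by their size relative to $|A|$. Let $j\ge0$ be least such that some $X\subseteq A$ has $\lambda(X)\le j$ and measure at least $\alpha:=\alpha_j$. Then
$$\text{every subset of }A\text{ of measure at least }\alpha^2/8\text{ has }\lambda\ge j.\tag{3.1}$$

Choose $X\subseteq A$ of largest size with $\lambda(X)\le j$. Let $X'\ne X$ be a translate of $X$ under the stabilizer of $A$. By maximality $\lambda(X\cup X')>j$, so $\lambda(X\cap X')<j$ by (2.1). By (3.1), $X\cap X'$ has measure less than $\alpha^2/8$.

The union of $\lceil2/\alpha\rceil\le3/\alpha$ distinct translates would have measure at least $2-9/16>1$. Hence there are fewer than $2/\alpha$ translates $X'\neq X$. Remove them from $X$, one at a time, and call the result $Q$. Then $Q$ is a tile of measure at least $3\alpha/4$, so $|Q|\ge2$.

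No removal increases $\lambda$. Indeed, for the current set $X_0\subseteq X$, (3.1) gives $\lambda(X'\setminus X_0)\ge j\ge\lambda(X')$, and (2.2) applies. Thus $\lambda(Q)\le j$. In any partition of $Q$ into three parts, one part has measure at least $\alpha/4$, and hence $\lambda\ge j$. So $Q$ is titanic. ∎

The next proof uses the classical argument that minimal sides of minimum cuts are equal or disjoint [Wat70].

**Lemma 3.5.** *Let $\mathcal A$ be an invariant family of disjoint subsets of $\mathcal E$, each with $\lambda\le M$. If two members have at least $\theta(M)$ elements, then $\mathcal H$ has a safe tile.*

*Proof.* Apply Lemma 3.4 to one member of each orbit of large members, and take all translates. This gives an invariant family of at least two disjoint titanic sets, each of size at least two. We call them terminals. A **cut** is a set $Z$ that splits no terminal and has a terminal on each side. Let $c$ be the minimum of $\lambda$ over all cuts.

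*First, $c\le k$.* Fix a terminal $Q$. If a singleton $\{e\}$ is heavy in $Q$, then $\lambda(Q)\le\lambda(\{e\})\le k$, and $Q$ is a cut. Otherwise Lemma 2.3(3) gives $Z$ with $\lambda(Z)\le k$ and with $Q\cap Z$ and $Q\setminus Z$ both heavy. By Lemma 2.3(1) and (2), we can move each other terminal entirely to one side without increasing $\lambda$. Finally, move $Q$ to the side opposite to some other terminal.

*Second, every cut $W$ with $\lambda(W)=c$ is titanic.* Suppose that $W$ has a partition into three parts with $\lambda<c$. Move each terminal contained in $W$ into a part that is heavy in it. By Lemma 2.3(2), this increases $\lambda$ on none of the three parts. A part that contains a terminal is then a cut with $\lambda<c$, a contradiction.

*Third, a smallest cut $W$ with $\lambda(W)=c$ is a tile.* Let $W'$ be a translate. Each of $W$, $W'$ and their complements contains a terminal, so one of two cases occurs.

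- Both $W\cap W'$ and $W\cup W'$ are cuts. Then $\lambda(W\cap W')=c$ by (2.1), and $W=W'$ by minimality.
- Both $W\setminus W'$ and $W'\setminus W$ are cuts. Then $\lambda(W\setminus W')=c$ by (2.2), and $W\cap W'=\emptyset$ by minimality.

The translates of $W$ and the complement of $W$ are titanic with $\lambda=c\le k$. By Lemma 2.3(4), $W$ is safe. ∎

For a vertex set $Y$, the **$Y$-bridges** are the classes of the equivalence relation on $\mathcal E$ generated by sharing a vertex outside $Y$. Their boundaries lie in $Y$. If a set $X$ splits a bridge, then $\partial X$ contains a vertex incident with that bridge only. Hence $X$ splits at most $\lambda(X)$ bridges.

**Lemma 3.6.** *Let $Y$ be invariant. Suppose that more than $3k$ of the $Y$-bridges with fewer than $\theta$ elements have the same boundary $B$. Then $\mathcal H$ has a safe tile, or $\operatorname{cost}(\mathcal H)\le\theta\,\Phi(\mathcal H)+1$.*

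*Proof.* Let $\mathcal D$ be the family of all these bridges. Their union $W$ is a tile with $\partial W\subseteq B$.

Mark one hyperedge in each member of $\mathcal D$. Some displayed set with $\lambda\le k$ has more than $k$ marks on each side, and therefore a whole member on each side. Its boundary contains $B$, so $|B|\le k$.

Let $A$ be $W$, or $\mathcal E\setminus D$ for some $D\in\mathcal D$. Then $\partial A\subseteq B$, and $A$ contains at least $3k$ members of $\mathcal D$. Three parts of $A$ with $\lambda<\lambda(A)\le k$ split fewer than $3k$ members. Some part then contains a whole member, so its boundary contains $\partial A$, which is impossible. Thus $A$ is titanic.

By Lemma 2.3(4), $\mathcal H/\mathcal GW$ and all $\mathcal H[D]$ have branchwidth at most $k$. Choose one decomposition of $\mathcal H[D]$ for each orbit of members, translate it to the others, and join the new leaves by a binary tree. All bags of the joining tree equal $B$. The width is at most $k$, and the bags lie in at most $\theta\Phi+1$ orbits.

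If $|\mathcal E\setminus W|\ge2$, this decomposes $\mathcal H[W]$, and $W$ is safe. Otherwise it decomposes $\mathcal H$ itself. ∎

### 3.3 Proof of Theorem 3.2

Suppose that no constant works. For each integer $i\ge1$, choose a counterexample to the constant $i$ with the fewest hyperedges. By Lemma 3.3, it has no safe tile.

A hypergraph with two hyperedges has cost $0$ and $\Phi=2$. Hence $|\mathcal E|\ge3$ and $\Phi>5/2$, so
$$\operatorname{cost}(\mathcal H)>i\,\Phi(\mathcal H)/5.\tag{3.2}$$
In particular $|\mathcal E|\to\infty$. We suppress the index $i$, take it large, and pass to subsequences. The symbol $O(1)$ denotes a quantity bounded along the subsequence. We shall prove $\operatorname{cost}(\mathcal H)=O(\log|\mathcal E|)$, which contradicts (3.2).

Lemmas 3.5 and 3.6 together with (3.2) give two facts for every invariant vertex set $Y'$.

- **(F1)** In an invariant family of $Y'$-bridges with $\lambda=O(1)$, all members but at most one have size $O(1)$.
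- **(F2)** At most $3k$ of the $Y'$-bridges of size $O(1)$ share a boundary.

**Step 1: almost everything lies in one bridge.** Choose a set $Z^*$ with $\lambda(Z^*)\le k$ and at least $|\mathcal E|/3$ hyperedges on each side, and put $S=\partial Z^*$. Every $S$-bridge has at most $2|\mathcal E|/3$ elements.

Along a subsequence, the orbit size of each vertex of $S$ is bounded or tends to infinity. Let $Y$ be the union of the bounded orbits, so that $|Y|=O(1)$. By (F1) and (F2), one $Y$-bridge $\Lambda$ contains all but $O(1)$ hyperedges. It is therefore invariant.

The vertices incident with $\Lambda$ are called **hubs** if they lie in $Y$, and **inner** otherwise. Every hyperedge of $\Lambda$ has an inner vertex. Joining inner vertices that lie in a common hyperedge gives a connected graph $\Gamma^\circ$.

**Step 2: an invariant metric.** For an inner vertex $v$, let
$$y(v)=\frac{|S\cap\mathcal Gv|}{|\mathcal Gv|}.$$
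This is the probability that $v\in\sigma S$ for a uniformly random $\sigma\in\mathcal G$, and $\sum_vy(v)\le k$. The weight of a path in $\Gamma^\circ$ is the sum of $y$ over its vertices. Let $d(u,v)$ be the least weight of a path from $u$ to $v$. This function is invariant and satisfies the triangle inequality.

Fix $e_0\in\Lambda$. For each $\sigma$, the $\sigma S$-bridge of $e_0$ has at most $3|\Lambda|/4$ elements. Hence some $e_1\in\Lambda$ lies in a different $\sigma S$-bridge for at least a quarter of all $\sigma$. For these $\sigma$, every path between inner vertices $u_0$ of $e_0$ and $u_1$ of $e_1$ meets $\sigma S$. Thus
$$d(u_0,u_1)\ge1/4.\tag{3.3}$$

In particular, $S$ contains inner vertices. Let $T$ be a smallest orbit of such a vertex, and put $\nu=|T|$ and $\varepsilon=k/\nu$. Then $\nu\to\infty$.

The values of $y$ on representatives of all orbits sum to at most $\varepsilon$. A shortest path in the quotient graph $\Gamma^\circ/\mathcal G$ lifts to a path that meets each orbit at most once. Therefore $y(v)\le\varepsilon$ and $d(v,T)\le\varepsilon$ for every inner vertex $v$.

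Call $o,o'\in T$ **close** if $d(o,o')\le6\varepsilon$. The closeness graph is connected and vertex-transitive. By (3.3), its diameter is at least $(1/4-2\varepsilon)/(6\varepsilon)\ge\nu/(25k)$. Every third vertex of a longest geodesic gives disjoint closed neighborhoods. So each $o$ is close to at most $75k$ points, itself included. It follows that each inner vertex is within distance $3\varepsilon$ of at most $75k$ points of $T$.

**Step 3: $\Lambda$ is long and thin.** We cut along spheres, as in region growing [LR99]. For $\rho\in[\varepsilon,2\varepsilon]$ and $o\in T$, let $B_o=\{v:d(o,v)\le\rho\}$. Let $Z_o$ be the set of neighbors of $B_o$ outside $B_o$. A vertex $v\in Z_o$ satisfies $d(o,v)-y(v)\le\rho<d(o,v)$. By transitivity on $T$ and double counting,
$$\int_\varepsilon^{2\varepsilon}|Z_o|\,\mathrm d\rho\le\sum_{d(o,v)\le3\varepsilon}y(v)\le\frac{75k\cdot k}{\nu}=75k\,\varepsilon .$$
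Fix $\rho$ with $|Z_o|\le75k$ for all $o$. The set $U=\bigcup_oZ_o$ is invariant. We call the $(Y\cup U)$-bridges contained in $\Lambda$ **cells**.

A **center** of a cell $D$ is a point $o\in T$ within distance $3\varepsilon$ of all inner vertices of $D$. Every cell has a center:

- If $D$ has vertices outside $Y\cup U$, they form a connected set that avoids every $Z_o$. This set lies in one ball $B_o$, and the other inner vertices of $D$ are adjacent to it.
- Otherwise $D$ is a single hyperedge, and its inner vertices are pairwise adjacent.

A cell has at most $75k$ centers, so its orbit has at least $\nu/(75k)\ge2$ members.

If $o$ is a center of $D$, then $\partial D$ lies in the union of $Y$ and the sets $Z_{o'}$ with $o'$ close to $o$. This union has size $O(1)$. By (F1), every cell has size $O(1)$. By (F2), only $O(1)$ cells have center $o$. Consequently $|\Lambda|=O(\nu)$, and $\mathcal G$ has $O(1)$ orbits on $\Lambda$.

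Let $\mathcal L$ be the connected graph on $\Lambda$ in which hyperedges are adjacent if they share an inner vertex. Since $y\le\varepsilon$, (3.3) gives $\operatorname{diam}\mathcal L\ge\nu/(4k)-2$. So Corollary 2.5 applies to $\mathcal L$. It provides $\pi:\Lambda\to\mathbb Z_t$ with $t\to\infty$ and fibers of size $O(1)$, together with $\gamma\in\mathcal G$.

**Step 4: a periodic minimum cut.** For an inner vertex $v$, let $I(v)$ be the shortest arc of $\mathbb Z_t$ containing $\pi(e)$ for all hyperedges $e$ at $v$. Choose $\ell=O(1)$ at least as large as the lengths of these arcs, with $\ell\ge2\,|Y|!$. Put
$$\Lambda(z)=\{e\in\Lambda:|\pi(e)-z|\le\ell\}.$$
The element $\gamma^{|Y|!}$ fixes every hub and shifts $\pi$ by $2\,|Y|!$. Hence each $\Lambda(z)$ is nonempty and incident with all hubs. Let $h$ be the number of hubs.

Let $X\subseteq\mathcal E$. A position $z$ is **inside** $X$ if $\Lambda(z)\subseteq X$, **outside** $X$ if $\Lambda(z)\cap X=\emptyset$, and **undecided** otherwise. A **break** of $X$ is an inner vertex in $\partial X$. For a break $v$, all positions in $I(v)$ are undecided.

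Conversely, if $z$ is undecided, Corollary 2.5(3) joins two hyperedges of $\Lambda(z)$ on opposite sides by a path of length $O(1)$. This path passes through a break $v$, so $z$ is within distance $O(1)$ of $I(v)$. Thus
$$\lambda(X)\le k\ \Longrightarrow\ X\text{ has }O(1)\text{ undecided positions.}\tag{3.4}$$

Call $X$ **mixed** if it has both an inside and an outside position. The boundary of a mixed set contains all hubs. Let $\mu$ be the minimum of $\lambda$ over mixed sets. By (3.4), the set $Z^*$ is mixed, so $\mu\le k$.

Take a mixed $X$ with $\lambda(X)=\mu$. It has at most $\mu-h$ breaks. For each break $v$, the arc $I(v)$ lies in one gap between consecutive decided positions. At least two gaps have ends of different types. One of these gaps therefore contains at most $(\mu-h)/2$ breaks.

After shifting $\pi$ and possibly complementing $X$, this gap runs from an inside position $0$ to an outside position $a$, where $a=O(1)$ by (3.4). Replace $\gamma$ by a power that shifts $\pi$ by $p$, with $a+2\ell+2\le p=O(1)$. Put $q=\lfloor t/p\rfloor-1$ and $F=X\cap\pi^{-1}[0,a]$. For $1\le j\le q$, define
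$$R_j=\bigl(\pi^{-1}[0,a]\setminus F\bigr)\cup\pi^{-1}(a,jp)\cup\gamma^jF .$$
Each $R_j$ is mixed, and it is the disjoint union of $R_1,\gamma R_1,\dots,\gamma^{j-1}R_1$.

Over the arc $[-\ell,a+\ell]$, the set $R_j$ agrees with $\mathcal E\setminus X$. Over the shift of this arc by $jp$, it agrees with $\gamma^jX$. If $v$ is a break of $R_j$, then $I(v)$ meets $[0,a]$ or $[jp,jp+a]$. So $v$ or $\gamma^{-j}v$ is a break of $X$ in the chosen gap. Hence
$$\lambda(R_j)\le h+2\cdot\frac{\mu-h}{2}=\mu\le k.\tag{3.5}$$

**Step 5: halving.** The sets $R_q$ and $\mathcal E\setminus R_1$ are titanic. To see this, note that each is mixed, has $\lambda=\mu$, and has $t-O(1)$ inside positions. Suppose that one of them is partitioned into three parts with $\lambda<\mu$. By (3.4), one of its inside positions is decided for all three parts, and is therefore inside one of them. That part is mixed, which contradicts the definition of $\mu$.

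By Lemma 2.3(4), $\mathcal H/\{R_q\}$ and $\mathcal H[R_1]$ have branchwidth at most $k$. Both have $O(1)$ hyperedges. Starting from a decomposition of $\mathcal H/\{R_q\}$, split $R_q$ recursively by the rule
$$R_j=R_{\lceil j/2\rceil}\ \sqcup\ \gamma^{\lceil j/2\rceil}R_{\lfloor j/2\rfloor}$$
and its translates. At the bottom, attach translates of one decomposition of $\mathcal H[R_1]$.

The width is at most $k$ by (3.5). Nodes with the same $j$ have bags in the same orbit, and at most two values of $j$ occur at each depth. Thus $\operatorname{cost}(\mathcal H)=O(\log q)=O(\log|\mathcal E|)$. This is the desired contradiction. ∎

### 3.4 Proof of Theorem 3.1

We may assume $w\ge1$ and $n\ge2$. Let the hyperedges of $\mathcal H$ be the edges of $\Gamma$ and the singletons. Attach each hyperedge as a leaf to a bag of a tree decomposition of width at most $w$, and make the tree cubic. This shows that $\mathcal H$ has branchwidth at most $k=w+1$.

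Every subgraph of $\Gamma$ has a vertex of degree at most $w$. Take such a vertex, with orbit $V_1$. The hyperedges that meet $V_1$ form at most $w+1$ orbits, each of size at most $w|V_1|$. Delete $V_1$ and repeat. By concavity,
$$\Phi(\mathcal H)\le(w+1)\sum_{i=1}^m\log(2w|V_i|)\le(w+1)\,m\log(2wn/m).$$

Take the branch decomposition from Theorem 3.2, and give each leaf the vertices of its hyperedge as a bag. The result is a tree decomposition of $\Gamma$ with bags of size at most $3(w+1)/2$. They lie in at most $(C(k)+1)\Phi(\mathcal H)$ orbits. Turning the bags into cliques finishes the proof. ∎

## 4 Symmetry Exploitation for Chordally Sparse Problems

Let $\Gamma$, $\mathcal G$, $n$, $m$, $w$ and $I_1,\dots,I_N$ be as in Theorem 3.1, and put $\kappa=\lfloor3(w+1)/2\rfloor$. The Reynolds operator $\mathcal R^{\mathcal G}$ averages matrices or polynomials over $\mathcal G$. It takes the same value on all translates of an object, which is why the extension need not be invariant.

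### 4.1 Invariant Sparse Matrices

**Theorem 4.1.** *Let $Q$ be a $\mathcal G$-invariant symmetric matrix whose off-diagonal entries vanish outside the edges of $\Gamma$. Then $Q\succeq0$ if and only if*
$$Q=\sum_{j=1}^N\mathcal R^{\mathcal G}(Q_j)\quad\text{with }Q_j\succeq0\text{ supported on }I_j .$$
*Thus the cone of these matrices has an exact description with at most $C(w)\,m\log(2n/m)$ blocks of size at most $\kappa$.*

*Proof.* Every such sum is positive semidefinite. Conversely, decompose $Q$ by Theorem 2.1(1) and apply $\mathcal R^{\mathcal G}$. Translate each summand to the representative of its clique orbit, and collect terms. ∎

The same argument applies to term sparsity. There $\Gamma$ is an invariant graph on monomials, and $n,m,w$ refer to that graph. If an invariant polynomial has a positive semidefinite Gram matrix supported on the chordal extension, then it equals $\sum_j\mathcal R^{\mathcal G}(q_j)$, where $q_j$ is a sum of squares in the span of $I_j$.

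### 4.2 Folded Hierarchy and Asymptotic Convergence

Now let the vertices of $\Gamma$ be the variables, and consider $f^*=\min_Kf$ with $K\ne\emptyset$. We make three assumptions.

1. The objective $f$ is invariant, and $\mathcal G$ permutes the constraints $\mathbf g$.
2. The variables of each constraint, and of each monomial of $f$, form a clique of $\Gamma$.
3. For every variable $x_v$, the set $\mathbf g$ contains a bound $R^2-x_v^2$.

The **folded bound of order $r$** is
$$f^r_{\mathrm{fold}}=\sup\Bigl\{c\in\mathbb R:\ f-c=\sum_{j=1}^N\mathcal R^{\mathcal G}(q_j),\ \ q_j\in\mathrm{QM}_r(I_j)\Bigr\}.\tag{4.1}$$
Its dual asks for an invariant linear form whose moment and localizing matrices on $I_1,\dots,I_N$ are positive semidefinite. All these matrices have size at most $\binom{\kappa+r}{r}$. The identity in (4.1) only compares the sums of coefficients over each orbit of monomials, so no symmetry-adapted basis is needed.

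Let $f^r_{\mathrm{sos}}$ be the dense SOS bound. Let $f^r_{\mathrm{sp}}$ be the usual sparse bound that uses all maximal cliques of the extension in Theorem 3.1.

**Theorem 4.2.** *Under assumptions 1 to 3,*
$$f^r_{\mathrm{sp}}\le f^r_{\mathrm{fold}}\le f^r_{\mathrm{sos}}\le f^*\quad\text{for every }r,\qquad\lim_{r\to\infty}f^r_{\mathrm{fold}}=f^*.$$

*Proof.* Since $\mathcal G$ permutes the constraints, it maps $\mathrm{QM}_r(I)$ to $\mathrm{QM}_r(\sigma I)$. Averaging a sparse certificate as in Theorem 4.1 gives a folded one. Every folded certificate is also a dense certificate. By assumption 3, each $\mathrm{QM}(I)$ is Archimedean, so $f^r_{\mathrm{sp}}\to f^*$ by Theorem 2.1(2). ∎

Any convergence rate or finite convergence statement for $f^r_{\mathrm{sp}}$ therefore holds for the folded bounds as well.

### 4.3 Example

For a cycle on $\mathbb Z_n$, the extension is explicit, as in [FSP16]. Recursive halving produces translates of triangles $\{0,\lceil j/2\rceil,j\}$ for at most $2\lceil\log n\rceil$ values of $j$.

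The ring Ising quartic of [KMMW25, §4.1] has nearest-neighbor terms and the global constraint $\sum_i(x_i-x_{i+1})^2\le n$. This constraint holds if and only if there are $s_i\in[-n,n]$ with
$$s_{i+1}\ge s_i+(x_i-x_{i+1})^2-1\qquad(i\in\mathbb Z_n).$$
One direction follows by summing, and the other by taking partial sums. After adding bounds on the $x_i$, the problem satisfies assumptions 1 to 3 for the cyclic group. Each triangle carries six variables. For $n=1024$, the sparse hierarchy has $1022$ cliques, whereas the folded hierarchy has $9$.

## 5 Lower Bounds

### 5.1 The Factor 3/2

Let $C_n^s$ be the graph on $\mathbb Z_n$ in which $u$ and $v$ are adjacent if $0<|u-v|\le s$. It has treewidth at most $w=2s$, so Theorem 3.1 gives cliques of size at most $3s+1$ in $O_s(\log n)$ orbits.

**Theorem 5.1.** *Every chordal extension of $C_n^s$ with clique number less than $3s$ has at least $n/(12s)-1$ orbits of maximal cliques under the dihedral group.*

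*Proof.* Assume $n>12s$. Deleting fewer than $3s$ vertices from $C_n^s$ leaves at most two components, because each separating gap needs $s$ consecutive deleted vertices.

Take a tree decomposition whose bags are the maximal cliques. Some bag $S_0$ leaves only components of size at most $n/2$. Let $A_0$ be one of them, so that $n/2-3s<|A_0|\le n/2$.

Suppose that $A_i\subseteq A_0$ is a component of $C_n^s-S_i$. The bags that meet $A_i$ lie in one branch of the tree at $S_i$. Let $S_{i+1}$ be the first bag of that branch, and put $A_{i+1}=A_i\setminus S_{i+1}$.

The bag $S_{i+1}$ contains all neighbors of $A_i$ outside $A_i$. So $A_{i+1}$ is a union of components of $C_n^s-S_{i+1}$. Since $|A_i|+|S_{i+1}|<n$, there is a further component. Hence $A_{i+1}$ is empty or a single component.

The walk moves away from $S_0$, so it ends with the empty set. Each step removes fewer than $3s$ vertices. Thus at least $n/(6s)-1$ different component sizes occur. One orbit of cliques accounts for at most two of them. ∎

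### 5.2 The Logarithm

The next bound holds for all families of subsets, whether or not they come from a chordal extension. Its proof uses rectification as in [BLR98].

**Theorem 5.2.** *Let $\Gamma$ consist of $m$ disjoint cycles of odd prime length $t=n/m$, with $\mathcal G=\mathbb Z_t^m$. Minimize $f=-\sum_vx_v^2$ subject to $1-x_v^2\ge0$ for all vertices and $\pm(x_u+x_v)\ge0$ for all edges. Then $f^*=0$. For any sets $I_1,\dots,I_N$ with*
$$\sum_j|I_j|<m(\log_4t-2),$$
*the bound (4.1) is at most $-t/2$ for every $r$.*

*Proof.* Since $t$ is odd, $x=0$ is the only feasible point.

In some cycle, the $I_j$ use fewer than $\log_4t-2$ vertices. Adding $0$ and $1$ gives a set $A\subseteq\mathbb Z_t$ with $4^{|A|}<t$. By the pigeonhole principle, there is a nonzero $a\in\mathbb Z_t$ such that each $au$ with $u\in A$ has an integer representative $\eta(u)$ of absolute value less than $t/4$. For elements of $A$, the congruence $u-v\equiv u'-v'$ then implies $\eta(u)-\eta(v)=\eta(u')-\eta(v')$. Also $\eta(0)=0\ne\eta(1)$.

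Let $\varphi$ be a uniformly random angle. Put
$$X_u=\cos\bigl(\varphi+\pi\eta(u)/\eta(1)\bigr)\quad(u\in A),$$
where here $\pi=3.14\ldots$, and put $X_v=0$ on the other cycles. Adjacent $u,v\in A$ satisfy $X_u=-X_v$. Tuples in $A$ that are rotations of each other have the same joint distribution.

Define a linear form $L$ as follows. If a monomial has a translate supported in $A$, let $L$ be the expectation of that translate. On all other monomials let $L=0$. Then $L$ is well defined and invariant, $L(1)=1$, and $L\ge0$ on every $\mathrm{QM}(I_j)$. Since $L(f)=-t/2$, applying $L$ to (4.1) proves the claim. ∎

No other exact formulation with bounded blocks does better than Theorem 4.1 in the worst case. The proof counts components, in the spirit of [GPT13].

**Theorem 5.3.** *For all $p\ge1$ and $t\ge3$, there is a graph of treewidth at most $5$ with $n=2pt$ vertices and a group with $m=2p$ orbits such that the following holds. If the cone in Theorem 4.1 is a linear image of an affine section of a product of $N$ positive semidefinite cones of size at most $\kappa$, then*
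$$N\kappa^2\ge\tfrac m2\log_7(n/m).$$

*Proof.* Take $p$ copies of the graph on $\mathbb Z_t\times\{1,2\}$ in which $(i,a)$ is adjacent to $(i\pm1,a')$ for all $a,a'$. Let $\mathcal G=\mathbb Z_t^p$.

Let $\Pi$ be the cyclic shift matrix and $\omega$ a primitive $t$-th root of unity. On each copy, consider the real form of the Hermitian matrix $\mathrm{Id}+\zeta\Pi+\bar\zeta\Pi^{\mathrm T}$, where $\zeta\in\mathbb C$. It is invariant and has the required sparsity. Its eigenvalues are $1+2\operatorname{Re}(\zeta\omega^j)$, so it is positive semidefinite exactly when $\zeta$ lies in a regular $t$-gon.

An affine section of the cone is therefore a product of $p$ regular $t$-gons. This polytope meets its circumscribed sphere exactly in its $t^p$ vertices.

Write each block of the lift as $U_jU_j^{\mathrm T}$. The affine conditions and the equation of the sphere define a real algebraic set in at most $N\kappa^2$ variables, by equations of degree at most four. This set maps continuously onto the vertices. By [Mil64], it has at most $4\cdot7^{N\kappa^2-1}$ connected components. Hence $t^p\le7^{N\kappa^2}$. ∎

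## 6 Concluding Remarks and Further Investigation Tracks

For permutation symmetry and bounded treewidth, the worst-case number of cliques that a convergent hierarchy needs has order $m\log(n/m)$. A chordal extension attains this count with cliques about $3/2$ times as large as those of an optimal one. Each remaining block can still be reduced under the stabilizer of its clique, and then by term sparsity as in [KMMW25].

### 6.1 Effective Constants

Our proof of Theorem 3.2 proceeds by contradiction and gives no practical bound on $C(w)$. We do not know whether $C(w)$ can be polynomial, even if cliques of size $O(w)$ are allowed. An efficient algorithm that finds the extension from generators of $\mathcal G$ would be the next step towards an implementation.

### 6.2 Other Linear Actions

The symmetry-adapted hierarchy of [KMMW25] applies to every finite matrix group, whereas our results concern permutations of the variables. For a general linear action there need not be an invariant graph on the coordinates. It would be interesting to find the right notion of width in that setting.

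## A Proofs of the Background Results

*Proof of Lemma 2.3.* Supersets of heavy sets within $A$ are heavy.

(1) If none of the three sets is heavy, then $A$ is covered by three subsets with $\lambda<\lambda(A)$. Choose such a cover of least total size. If two of its sets $X,Z$ meet, then (2.2) allows us to replace $X$ by $X\setminus Z$ or $Z$ by $Z\setminus X$. So the cover is a partition, which contradicts Definition 2.2.

(2) The first claim follows from (2.1). The second follows from the first by taking complements.

(3) By (1), every tree edge has a side whose intersection with $A$ is heavy. If no edge has two such sides, orient each edge towards its heavy side. By (1), no inner node is a sink. So some leaf $e$ is a sink, and $\{e\}\cap A$ is heavy. The empty set is not heavy in this case, so $e\in A$.

(4) Take a decomposition of width at most $k$. If both sides of some edge are heavy, subdivide this edge and attach a new leaf for $A$. Otherwise let $A$ take the place of a heavy singleton. Delete the old leaves of $A$ and suppress the superfluous nodes.

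For every other edge, the side towards the new leaf has changed from $Z$ to $Z\cup A$, where $A\cap Z$ is heavy. By (2), it still has $\lambda\le k$. The edge at the new leaf has $\lambda(A)\le k$. ∎

*Proof of Corollary 2.5.* All constants below depend only on $\beta$.

Let $\Omega$ be an orbit. Every vertex of $\mathcal L$ is within distance $\beta$ of $\Omega$. Let $\mathcal K$ be the graph on $\Omega$ that joins vertices at distance at most $2\beta+1$ in $\mathcal L$. It is connected and vertex-transitive, and its distances agree with those of $\mathcal L$ up to the factor $2\beta+1$. For large $|\mathcal L|$, its diameter is thus at least $|\mathcal L|/\beta'$ for a constant $\beta'$.

Let $R_0$ be a large constant. Packing balls along a longest geodesic shows that a ball of radius $2R_0+1$ has at most $\beta'(4R_0+3)\le7\beta'R_0$ vertices. Hence, for some $R\in[R_0,2R_0]$, the sphere of radius $R+1$ has $\kappa\le7\beta'$ vertices. Theorem 2.4 applies to the ball $A$ of radius $R$.

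Index the classes by $\mathbb Z_t$. They have bounded size, and $|\Omega|\ge\operatorname{diam}\mathcal K$, so $t\ge|\mathcal L|/b$ for a suitable $b$.

The ball $A$ has at least $R_0$ vertices and misses at most $\kappa^3/2+\kappa^2$ vertices of an interval of classes. For $R_0$ large, it therefore contains three consecutive classes. By transitivity, any two vertices in equal or neighboring classes are at distance at most $2R$ in $\mathcal K$.

The group $\mathcal G$ acts transitively on $\mathbb Z_t$ by rotations and reflections. Its rotations have at most two orbits, so some $\gamma\in\mathcal G$ rotates by $2$.

For $e\in\mathcal L$, the points of $\Omega$ within distance $\beta$ of $e$ are pairwise adjacent in $\mathcal K$. Their classes thus span an arc of bounded length. Let $\pi(e)$ be the first position of this arc. Then part 1 holds because $\gamma$ preserves the orientation. Part 2 follows from the bound on $\tau$ in Theorem 2.4, and part 3 from the distance bound $2R$ above. ∎
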